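# On shortest admissible pivot sequences for sufficient linear complementarity problems and oriented matroid programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukuda and Terlaky proved that a solvable linear program with $m$ constraints and $n$ variables admits at most $m+n$ admissible pivots from any basis to an optimal basis. They asked whether $n$ admissible pivots suffice for a possibly degenerate linear complementarity problem (LCP) of order $n$ with a sufficient matrix. They also noted that their proof does not extend naturally to oriented matroids.

We answer the question affirmatively and determine the shortest length exactly. Count a diagonal pivot once and an exchange pivot twice. For every sufficient LCP and every complementary basis $B$, a shortest admissible sequence from $B$ to a terminal (feasible or inconsistent) complementary basis has length $\min|B^*\setminus B|\le n$, the minimum being over all terminal $B^*$. Column sufficiency is enough if the problem has a solution, and row sufficiency is enough if its linear constraints are infeasible. These results hold in oriented matroids, and they give the exact shortest length for every oriented matroid program. For a sufficient matrix, if a solution or a certificate of infeasibility is supplied, a sequence of length at most $n$ can be found in strongly polynomial time.

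## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for $w,z$ with

$$\text{(LCP)}\qquad w=q+Mz,\qquad w\ge0,\quad z\ge 0,\qquad w^Tz=0.$$

The matrix $M$ is *column sufficient* if the inequalities $z_i(Mz)_i\le0$, $i=1,\dots,n$, can hold simultaneously only as equations. It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it has both properties [4]. The class contains all P-matrices and all positive semidefinite matrices, so it covers linear programming (LP) and convex quadratic programming.

Criss-cross methods [7, 9] solve sufficient LCPs by diagonal and exchange pivots, chosen from the signs of the dictionary. They stop at a *terminal* basis, which displays either a solution or an inconsistent row. The pivots that repair a negative basic variable are called *admissible* (see Section 1.1). Our subject is the following question.

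> (\*) How long is a shortest admissible pivot sequence from a given complementary basis of a sufficient LCP to a terminal basis?

Fukuda, Lüthi and Namiki [6] proved that in a fully nondegenerate LP the optimal basis $B^*$ can be reached from any basis $B$ by $|B\setminus B^*|$ admissible pivots. They extended this to nondegenerate sufficient LCPs. Fukuda and Terlaky [8, Theorem 3.2] removed the nondegeneracy assumption for solvable $m\times n$ LPs, with the bound $m+n$. They posed the bound $n$ for degenerate sufficient LCPs as [8, Open Problem 4.1]. They also pointed out that their argument uses the numerical optimal value, which has no counterpart in an oriented matroid.

Later, Forsgren and Wang [5] found a sequence of at most $\min\{m,n\}$ pivots from the slack basis of a solvable LP to an optimal basis, without requiring admissibility. Kukharenko and Sanità [10] bounded the number of degenerate simplex pivots needed at a vertex. Both papers concern real LPs.

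We give an exact answer to (\*). Every pivot sequence must bring in all the new elements of its final basis, so the distance to a nearest terminal basis is a lower bound on the length. **For sufficient problems, admissible pivots always attain this lower bound.** In particular, $n$ pivots suffice. No assumption of nondegeneracy, solvability or realizability is made. Specializing to LP replaces the bound $m+n$ of [8] by the exact value, for all oriented matroid programs.

Two familiar devices do not give this result. A perturbation of $q$ may make a pivot admissible in a row whose true right-hand side is zero. Basis identification, due to Megiddo [12] for LP and to Berkelaar, Jansen, Roos and Terlaky [1] for sufficient LCPs, turns a solution into a basis but does not require the pivots to be admissible.

From [8] we take the idea of steering the pivots by a known solution and modifying that solution by a ratio test. The new ingredient is the measure of progress. It is the number of nonbasic variables used by the known solution, plus the nullity of the corresponding principal submatrix of the dictionary. The interpretation of principal nullity as a distance is known from delta-matroid theory [3].

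The remainder of this section sets up the notation and four lemmas. Section 2 treats the solvable and the infeasible case, each under one half of sufficiency. Section 3 contains the main theorem and examples showing its sharpness. Section 4 applies it to linear and oriented matroid programming, and Section 5 concludes.

### 1.1 Sign vectors and the LCP dictionary

Let $E$ consist of $n$ disjoint pairs $\{e,\bar e\}$, and let $g$ be a further element. We write $A+e$ and $A-e$ for adding and removing an element, and put $\bar A=\{\bar e:e\in A\}$. Signs are identified with $-1,0,1$.

We work with an oriented matroid on $E+g$. For a real LCP, the pairs are $\{w_i,z_i\}$. The *vectors* are then the sign patterns of the solutions $(w,z,x_g)$ of $w=qx_g+Mz$, and the *covectors* are the sign patterns of $(u,-M^Tu,-q^Tu)$, $u\in\mathbb R^n$. We use the following standard facts [2, Chapters 3 and 4].

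- **(F1)** The vectors are closed under negation and composition, and so are the covectors. Here $(X\circ X')_e$ is $X_e$ if $X_e\neq0$, and $X'_e$ otherwise.
- **(F2)** *Elimination.* If $X,X'$ are vectors with $X_e=-X'_e\ne0$, there is a vector $U$ with $U_e=0$ that agrees with $X\circ X'$ wherever $X$ and $X'$ do not have opposite nonzero signs. The same holds for covectors.
- **(F3)** *Orthogonality.* For a vector $X$ and a covector $Y$, the products $X_eY_e$ are all zero or include both signs.
- **(F4)** For $e\notin A$, the following are equivalent: $A$ spans $e$; some vector $X$ has $e\in\operatorname{supp}X\subseteq A+e$; every covector vanishing on $A$ vanishes at $e$.

Conversely, a set of sign vectors that contains $0$ and satisfies (F1) and (F2) is the set of vectors of an oriented matroid.

The *pair products* of a sign vector $X$ are the numbers $X_eX_{\bar e}$. If they all vanish, $X$ is *complementary*. The problem is called

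- *column sufficient* if every vector $X$ with $X_g=0$ that has a negative pair product also has a positive one;
- *row sufficient* if every covector that has a positive pair product also has a negative one;
- *sufficient* if both hold.

For real LCPs these are the matrix properties defined above. Sufficiency was carried over to oriented matroids in [7].

A *solution* is a complementary vector $X\ge0$ with $X_g=+$. A *certificate* is a covector $Y\ge0$ with $Y_g=+$. By (F3), a problem cannot have both. Under row sufficiency every certificate is complementary. By Farkas' lemma, a real LCP has a certificate exactly when its linear constraints are infeasible.

A *transversal* is a set $C\subseteq E$ containing exactly one element of each pair. For $e\in C$, the transversal $C^e=C-e+\bar e$ is obtained by *flipping* $e$. A *complementary basis* is a transversal that is a basis of the underlying matroid. We always assume that one exists, as it does for real LCPs.

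Fix a complementary basis $B$. For $j\in(E+g)\setminus B$, the *column* $X^j$ is the unique vector with $X^j_j=+$ and support in $B+j$. For $r\in B$, the *row* $Y^r$ is the unique covector with $Y^r_r=+$ that vanishes on $B-r$. The *dictionary* has the entries

$$d_{rj}=X^j_r=-Y^r_j .$$

In the real case these are the signs of the coefficients that express the basic variables through the nonbasic ones. The *basic solution* is $X(B)=X^g$.

The basis $B$ is *feasible* if $X(B)\ge0$. It is *inconsistent* if one of its rows is a certificate, that is, if for some $r\in B$ we have $d_{rg}<0$ and $d_{rj}\le0$ for all $j\in E\setminus B$. In either case it is *terminal*.

Let $r\in B$ satisfy $d_{rg}<0$. The *admissible pivots led by $r$* are of two kinds.

- **Diagonal pivot.** If $d_{r\bar r}>0$, flip $r$.
- **Exchange pivot with partner $s\in B$.** If $d_{r\bar r}=0$, $d_{r\bar s}>0$ and $d_{s\bar r}<0$, flip $r$ and $s$.

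Both give a complementary basis. In the second case, replacing $r$ by $\bar s$ leaves the column $X^{\bar r}$ unchanged, so $s$ can then be replaced by $\bar r$.

The *length* of a pivot is its number of flips, one or two. The length of a sequence is the sum of these numbers, and so it is at least the number of pivots. Clearly,

$$\text{every sequence from $B$ to $B'$ has length at least } |B'\setminus B|. \tag{1}$$

### 1.2 Signs, nullity and a potential

The first lemma is the familiar sign property of sufficient dictionaries (cf. [4, 7, 9]). We prove the two halves separately.

**Lemma 1.1** *Let $B$ be a complementary basis and $r,s\in B$.*

*(a) Under column sufficiency, $d_{r\bar r}\ge0$. If $d_{r\bar r}=0$ and $d_{s\bar r}\ne0$, then $d_{r\bar s}=-d_{s\bar r}$.*

*(b) Under row sufficiency, $d_{r\bar r}\ge0$. If $d_{r\bar r}=0$ and $d_{r\bar s}\ne0$, then $d_{s\bar r}=-d_{r\bar s}$.*

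**Proof.** (a) The only pair product of $X^{\bar r}$ that can be nonzero is $d_{r\bar r}$, so $d_{r\bar r}\ge0$. Suppose that $d_{r\bar r}=0$ and $\sigma=d_{s\bar r}\ne0$. The vector $X^{\bar r}\circ(-\sigma X^{\bar s})$ vanishes at $g$. Its pair product is $-1$ at $s$, is $-\sigma d_{r\bar s}$ at $r$, and is zero elsewhere. Hence $-\sigma d_{r\bar s}>0$.

(b) The only pair product of $Y^r$ that can be nonzero is $-d_{r\bar r}$, so $d_{r\bar r}\ge0$. Suppose that $d_{r\bar r}=0$ and $\sigma=d_{r\bar s}\neq0$. The covector $Y^r\circ(-\sigma Y^s)$ has pair product $+1$ at $s$, $\sigma d_{s\bar r}$ at $r$, and zero elsewhere. Hence $\sigma d_{s\bar r}<0$. ∎

The *nullity* of a transversal is $\nu(C)=n-\operatorname{rank}C$. A flip changes it by at most one.

**Lemma 1.2** *Let $C$ be a transversal and $e\in C$. Then $\nu(C^e)=\nu(C)-1$ in each of the following cases.*

*(a) The problem is column sufficient, and some vector $U$ has $e\in\operatorname{supp}U\subseteq C$.*

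*(b) The problem is row sufficient, and some covector $W$ vanishes on $C$ but not at $\bar e$.*

**Proof.** It suffices to show that $C-e$ spans $e$ and does not span $\bar e$.

(a) By (F4), $C-e$ spans $e$. If it also spans $\bar e$, there is a vector $U'$ with $\bar e\in\operatorname{supp}U'\subseteq C^e$. Choose signs so that $U_e=+$ and $U'_{\bar e}=-$. Then $U\circ U'$ vanishes at $g$ and has exactly one nonzero pair product, which is negative. This is a contradiction.

(b) By (F4), $C-e$ does not span $\bar e$. If it does not span $e$, there is a covector $W'$ that vanishes on $C-e$ and has $W'_e=+$. Choose $W_{\bar e}=+$. Then $W\circ W'$ has exactly one nonzero pair product, which is positive. This is a contradiction. ∎

The next lemma is the standard sign version of the ratio test. For real vectors one takes

$$P'=P+\theta Q,\qquad \theta=\min\{P_e/(-Q_e):Q_e<0\}. \tag{2}$$

**Lemma 1.3** *Let $P,Q$ be two vectors or two covectors, where $P\ge0$ and $Q$ has a negative entry. Then there is $P'\ge0$ of the same kind such that*

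- *$\operatorname{supp}P'\subseteq\operatorname{supp}P\cup\operatorname{supp}Q$;*
- *$P'_e=+$ whenever $P_e=+$ and $Q_e\ge0$;*
- *$P'_r=0$ for some $r$ with $Q_r=-$.*

**Proof.** Let $L=\{e:Q_e=-\}$. If $P$ has a zero in $L$, take $P'=P$. Otherwise consider all $Z$ of the given kind that agree with $P\circ Q$ outside $L$ and have a nonpositive entry in $L$. One of them is $Q\circ P$. Choose such a $Z$ with the fewest negative entries.

If $Z_t=-$, then $t\in L$ and $P_t=+$. Eliminating $t$ between $P$ and $Z$ gives a member of the same family with fewer negative entries. Hence $Z\ge0$, and we take $P'=Z$. ∎

Let $I\subseteq E$ contain at most one element of each pair. The *potential* of a complementary basis $B$ with respect to $I$ is

$$\varphi(B,I)=\min\{\,|C\setminus B|+\nu(C)\;:\;C\text{ is a transversal containing }I\,\}.$$

**Lemma 1.4** *Let $S=\{s\in B:\bar s\in I\}$ and $C=(B\setminus S)\cup\bar S$. Then $\varphi(B,I)=|S|+\nu(C)$.*

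**Proof.** The transversal $C$ contains $I$. Any other transversal $C'\supseteq I$ arises from $C$ by flipping some number $k$ of pairs on which $C$ agrees with $B$. Thus $|C'\setminus B|=|S|+k$ and $\nu(C')\ge\nu(C)-k$. ∎

For a real LCP, $\nu(C)$ is the nullity of the principal submatrix of the dictionary indexed by $S$.

## 2 Complementarity problems with one-sided sufficiency

We treat the solvable and the infeasible case separately. The two algorithms use the same potential but different halves of sufficiency.

### 2.1 The primal problem

In this subsection the problem is column sufficient.

**Problem 2.1** *Given a complementary basis $B$ and a solution $X^*$, reach a feasible complementary basis by a short admissible sequence.*

Put $I(X^*)=E\cap\operatorname{supp}X^*$.

**Admissible Pivot Algorithm (primal complementarity problem)**

> **Initialization.** A complementary basis $B$ and a solution $X^*$ are given.
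>
> **Set-up.** Let $X=X(B)$. If $X\ge0$, **Stop**. Otherwise put
> $$S=\{s\in B:X^*_{\bar s}=+\},\qquad C=(B\setminus S)\cup\bar S,\qquad R=\{r\in S:X_r=-\}.$$
> If $R\neq\emptyset$, go to **Pivot**. Otherwise go to **Modify-$X^*$**.
>
> **Modify-$X^*$.** Apply Lemma 1.3 with $P=X^*$ and $Q=X$, obtaining $P'$ and $r$. Set $X^*:=P'$ and $R:=\{r\}$. Go to **Pivot**.
>
> **Pivot.** Make an admissible pivot led by an element of $R$, with partner in $S$ if it is an exchange pivot. Update $B$ and return to **Set-up**.

In the analysis, $U$ denotes a vector obtained by eliminating $g$ between the current $X^*$ and $-X$. By (F2),

$$U_g=0,\qquad U_{\bar s}=+\ \ (s\in S),\qquad U_{\bar t}=0\ \ (t\in B\setminus S),\qquad U_e=-X_e\ \ (e\in B,\ X^*_e=0). \tag{3}$$

The last equation applies to every $e\in S$, because $X^*$ is complementary.

**Observations.**

1. *After Modify-$X^*$, the vector $X^*$ is a solution with support in $C+g$, and it defines the same set $S$ as before. Moreover, $X$ vanishes on $S$, $r\in B\setminus S$, and $\nu(C^r)=\nu(C)-1$.*

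   **Proof.** On entering the step we have $X_s\ge0$ for all $s\in S$. By (3), the pair products of $U$ are $-X_s\le0$ for $s\in S$ and zero elsewhere. Column sufficiency gives $X_s=0$ for all $s\in S$.

   Thus $X$ and the old $X^*$ both have support in $C+g$. By Lemma 1.3, the new $X^*$ is nonnegative, has support in $C+g$, and is positive on $\bar S+g$. It is therefore a solution with the same set $S$. Since $X_r=-$, we have $r\in B\setminus S$.

   Now form $U$ from the new $X^*$. By (3), $U_r=+$ and $\operatorname{supp}U\subseteq C$. Lemma 1.2(a) gives the last assertion. ∎

2. *The pivot required in the step Pivot exists.*

   **Proof.** However the step is reached, we have $X_r=-$ and $X^*_r=0$ for $r\in R$, and $X_s\ge0$ for $s\in S\setminus R$. By (3), $U$ is positive on $R$ and nonpositive on $S\setminus R$.

   Suppose that no such pivot exists. Then Lemma 1.1(a) gives
   $$d_{r\bar r}=0\quad\text{and}\quad d_{s\bar r}\ge0\qquad(r\in R,\ s\in S).$$
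   Indeed, $d_{s\bar r}<0$ would imply $d_{r\bar s}>0$ and hence an admissible exchange pivot.

   It follows that $d_{r'\bar r}=0$ for all $r,r'\in R$. This is clear if $|R|=1$. Otherwise $R\subseteq S$, so both $d_{r'\bar r}$ and $d_{r\bar{r'}}$ are nonnegative, and Lemma 1.1(a) forces them to vanish.

   Let $Z$ be the composition of the vectors $-X^{\bar r}$, $r\in R$, in any order, followed by $U$. Then $Z_g=0$, and

   - $Z_{\bar r}=-$ and $Z_r=+$ for $r\in R$;
   - $Z_{\bar s}=+$ and $Z_s\le0$ for $s\in S\setminus R$;
   - $Z_{\bar t}=0$ for all other $t\in B$.

   So $Z$ has a negative pair product and no positive one, contrary to column sufficiency. ∎

3. *An iteration whose pivot has length $k$ lowers $\varphi(B,I(X^*))$ by at least $k$.*

   **Proof.** By Lemma 1.4, the old potential is $|S|+\nu(C)$. Let $B'$ be the new basis.

   If $X^*$ was not modified, all flipped elements lie in $S$. Then $C\supseteq I(X^*)$ and $|C\setminus B'|=|S|-k$.

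   If $X^*$ was modified, the pivot flips $r$ and $k-1$ elements of $S$. The new $X^*$ vanishes at $r$, so $C^r\supseteq I(X^*)$. By Observation 1,
   $$|C^r\setminus B'|+\nu(C^r)=|S|-(k-1)+\nu(C)-1.$$
   In both cases the new potential is at most $|S|+\nu(C)-k$. ∎

**Theorem 2.2** *Let a column sufficient problem have a solution $X^*$, and let $B$ be any complementary basis. The algorithm reaches a feasible complementary basis by an admissible sequence of length at most $\varphi(B,I(X^*))$. The shortest length of an admissible sequence from $B$ to a feasible complementary basis is*

$$\min\{|B^*\setminus B|:B^*\text{ is a feasible complementary basis}\}\le n.$$

**Proof.** The potential is nonnegative, so the first assertion follows from Observations 1–3. In particular, feasible complementary bases exist. Let $B^*$ be one that minimizes $|B^*\setminus B|$, and run the algorithm with $X^*=X(B^*)$. The transversal $B^*$ contains $I(X^*)$ and has nullity zero. Hence $\varphi(B,I(X^*))\le|B^*\setminus B|$. By (1), no sequence is shorter. ∎

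**Remark 2.3** *The nullity term is needed. Consider $w_1=-1+z_1+z_2$, $w_2=-z_1$, whose matrix is positive semidefinite, and the solution $z=(0,1)$. The only admissible pivot at $\{w_1,w_2\}$ flips $w_1$. It leaves $S=\{w_2\}$ unchanged, but lowers the nullity from one to zero.*

### 2.2 The dual problem

In this subsection the problem is row sufficient.

**Problem 2.4** *Given a complementary basis $B$ and a certificate $Y^*$, reach an inconsistent complementary basis by a short admissible sequence.*

Recall that $Y^*$ is complementary. Put $J(Y^*)=\{\bar e:e\in E,\ Y^*_e=+\}$. A transversal contains $J(Y^*)$ exactly when $Y^*$ vanishes on it.

**Admissible Pivot Algorithm (dual complementarity problem)**

> **Initialization.** A complementary basis $B$ and a certificate $Y^*$ are given.
>
> **Set-up.** If $B$ is inconsistent, **Stop**. Otherwise put
> $$S=\{s\in B:Y^*_s=+\},\qquad C=(B\setminus S)\cup\bar S,$$
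> and choose $r\in S$ with $d_{rg}<0$. If $d_{r\bar s}>0$ for some $s\in S$, possibly $s=r$, go to **Reduce-$S$**. Otherwise go to **Modify-$Y^*$**.
>
> **Reduce-$S$.** If $d_{r\bar r}>0$, make the diagonal pivot led by $r$. Otherwise make an exchange pivot led by $r$, with a partner $s\in S$ such that $d_{r\bar s}>0$. Update $B$ and return to **Set-up**.
>
> **Modify-$Y^*$.** Apply Lemma 1.3 with $P=Y^*$ and $Q=Y^r$, and set $Y^*:=P'$. This gives $t\in B$ with $d_{r\bar t}>0$ and $Y^*_{\bar t}=0$. Make the exchange pivot led by $r$ with partner $t$. Update $B$ and return to **Set-up**.

**Observations.**

1. *An element $r$ as required in Set-up exists, and $\varphi(B,J(Y^*))\ge2$ at every complementary basis $B$.*

   **Proof.** The product of $X(B)$ and $Y^*$ at $g$ is positive. By (F3), their product at some $r\in B$ is negative. This means that $r\in S$ and $d_{rg}<0$. In particular, $|S|\ge1$. The covector $Y^*$ vanishes on $C$ but not at $g$, so $\nu(C)\ge1$. Now apply Lemma 1.4. ∎

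2. *The step Modify-$Y^*$ is well defined. The new $Y^*$ is a certificate that vanishes on $C^t$, where $t\in B\setminus S$, and $\nu(C^t)=\nu(C)-1$.*

   **Proof.** Write $Y=Y^r$. On entering the step we have $Y_{\bar s}\ge0$ for all $s\in S$. The covector $Y^*\circ Y$ vanishes on $B\setminus S$, is positive on $S$, and equals $Y$ on $\bar S$. All its pair products are nonnegative, so row sufficiency gives $Y_{\bar s}=0$ for all $s\in S$. Hence $Y$ vanishes on $C$.

   We have $Y_g=+$, and $B$ is not inconsistent, so $Y$ has a negative entry. Every negative entry is at an element $\bar t$ with $t\in B\setminus S$. Lemma 1.3 therefore gives a certificate that vanishes on $C$ and at one such $\bar t$. Lemma 1.2(b), with $W=Y$, gives $\nu(C^t)=\nu(C)-1$. ∎

3. *Every pivot made is admissible. An iteration whose pivot has length $k$ lowers $\varphi(B,J(Y^*))$ by at least $k$.*

   **Proof.** Exchange pivots are made only when $d_{r\bar r}\le0$. By Lemma 1.1(b), we then have $d_{r\bar r}=0$, and the pivot is admissible.

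   The old potential is $|S|+\nu(C)$. Let $B'$ be the new basis. In Reduce-$S$, the certificate still vanishes on $C$, and $|C\setminus B'|=|S|-k$. In Modify-$Y^*$, we have $k=2$ and $|C^t\setminus B'|=|S|-1$. By Observation 2, the new potential is then at most $|S|-1+\nu(C)-1$. ∎

**Theorem 2.5** *Let a row sufficient problem have a certificate $Y^*$, and let $B$ be any complementary basis. The algorithm reaches an inconsistent complementary basis by an admissible sequence of length at most $\varphi(B,J(Y^*))-2$. The shortest length of an admissible sequence from $B$ to an inconsistent complementary basis is*

$$\min\{|B^*\setminus B|:B^*\text{ is an inconsistent complementary basis}\}\le n-1.$$

**Proof.** The first assertion follows from Observations 1–3. Let $B^*$ be an inconsistent complementary basis that minimizes $|B^*\setminus B|$. Run the algorithm with a row $Y^*$ of $B^*$ that is a certificate, say the row of $p\in B^*$.

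Since $Y^*$ is complementary, it vanishes on $C=B^*-p+\bar p$. We have $\nu(C)\le1$ and $|C\setminus B|\le\min\{|B^*\setminus B|+1,\ n\}$. Thus

$$\varphi(B,J(Y^*))-2\le\min\{|B^*\setminus B|,\ n-1\}.$$

Together with (1), this proves both the equality and the bound. ∎

## 3 The sufficient LCP

**Problem 3.1** *For a sufficient problem and a complementary basis $B$, determine the shortest length of an admissible sequence from $B$ to a terminal basis.*

To combine the two algorithms we need the LCP duality theorem of Fukuda and Terlaky [7]. For completeness, we include an inductive proof of the form that we use.

**Proposition 3.2 ([7])** *A sufficient problem has a solution or a certificate.*

**Proof.** Let $H\subseteq E$ be a union of pairs, and let $A$ contain exactly one element of each remaining pair. We show by induction on $|H|$ that there is

- a vector that vanishes on $\bar A$, or
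- a covector that vanishes on $A$,

which is positive at $g$ and is nonnegative and complementary on $H$. For $H=\emptyset$ this is (F4). The case $H=E$ is the proposition.

Remove a pair $\{e,\bar e\}$ from $H$, leaving $H'$, and apply the induction hypothesis to $(H',A+e)$ and to $(H',A+\bar e)$. Each of the two resulting sign vectors has a zero in the removed pair. If one of them is nonnegative on that pair, we are done. Otherwise there are three cases.

- *Both are vectors, $X$ and $X'$.* One is negative at $e$ and the other at $\bar e$. Eliminating $g$ between $X$ and $-X'$ gives a vector with a negative pair product at $e$. It has no positive pair product, since $X$ and $X'$ are nonnegative and complementary on $H'$ and vanish on $\bar A$. This contradicts column sufficiency.
- *Both are covectors.* Their composition is negative at $e$ and $\bar e$, is nonnegative on $H'$, and vanishes on $A$. This contradicts row sufficiency.
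- *One is a vector and one is a covector.* They are negative at the same element of the removed pair and zero at the other. All their coordinatewise products are nonnegative, and the product at $g$ is positive. This contradicts (F3). ∎

For a complementary basis $B$, put

$$\delta(B)=\min\{|B^*\setminus B|:B^*\text{ is a terminal complementary basis}\},\qquad \rho(B)=\operatorname{rank}(E\setminus B).$$

For a real LCP, $\rho(B)$ is the rank of the square coefficient matrix of the dictionary at $B$. At the initial basis it is $\operatorname{rank}M$.

We can now state the main result.

**Theorem 3.3** *Let $B$ be any complementary basis of a sufficient LCP of order $n$, real or in an oriented matroid. The shortest length of an admissible pivot sequence from $B$ to a terminal basis is exactly $\delta(B)$, and*

$$\delta(B)\le\rho(B)\le n.$$

*A shortest sequence flips no pair twice. It ends at a feasible basis if the problem has a solution. Otherwise it ends at an inconsistent basis, and $\delta(B)\le n-1$.*

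**Proof.** By Proposition 3.2 and (F3), the problem has a solution or a certificate, but not both. In the first case all terminal bases are feasible, and Theorem 2.2 applies. In the second case they are all inconsistent, and Theorem 2.5 applies.

For any basis $B^*\subseteq E$, the set $B^*\setminus B$ is an independent subset of $E\setminus B$. Hence $\delta(B)\le\rho(B)$.

Finally, a sequence with $\delta(B)$ flips that flipped some pair twice would end at distance less than $\delta(B)$ from $B$. Its last basis could not be terminal. ∎

Theorem 3.3 solves [8, Open Problem 4.1]. To attain $\delta(B)$, we started the algorithms from a nearest terminal basis. For the bound $\rho(B)$, any solution or certificate is enough.

**Theorem 3.4** *Consider a real LCP and a complementary basis $B$. Suppose that $M$ is column sufficient and a solution is given, or that $M$ is row sufficient and a certificate is given, in each case as a real vector. Then an admissible sequence of length at most $\rho(B)$ from $B$ to a terminal basis can be computed in strongly polynomial time.*

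**Proof.** Suppose that a solution is given. Standard purification, which is strongly polynomial, gives a basic feasible solution $X^*$ of the linear constraints whose support lies in that of the given solution. Thus $X^*$ is a solution and $I=I(X^*)$ is independent.

Take a transversal $C\supseteq I$ of least nullity. If $\nu(C)>0$, then $C$ contains a circuit, and this circuit has an element $e\notin I$. By Lemma 1.2(a), $C^e\supseteq I$ has smaller nullity, a contradiction. Hence $C$ is a basis, and $\varphi(B,I)\le|C\setminus B|\le\rho(B)$.

Suppose that a certificate is given. Purify it to a basic feasible solution of

$$M^Tu+v=0,\qquad -q^Tu=1,\qquad u,v\ge0.$$

The resulting certificate $Y^*$ is a nonzero covector of minimal support, so its zero set $H\subseteq E$ has rank $n-1$. Since $Y^*$ is complementary, $H$ contains a transversal. Take one, $C$, of least nullity.

If $\nu(C)>1$, then $C$ fails to span some $\bar e\in H$ with $e\in C$. By (F4) and Lemma 1.2(b), $C^e\subseteq H$ has smaller nullity, a contradiction. So $\nu(C)=1$. This gives $|C\setminus B|\le\rho(B)+1$, and therefore $\varphi(B,J(Y^*))-2\le\rho(B)$.

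Now run the appropriate algorithm of Section 2, using (2) for the ratio test. It makes at most $n$ pivots, and each iteration takes $O(n^2)$ arithmetic operations. Dictionary entries are quotients of minors of the input. Once the minimizing index is fixed, each update (2) is a linear map of $P$ whose coefficients are quotients of entries of $Q$. There are at most $n$ updates, so for rational input all numbers have polynomial size. ∎

**Remark 3.5** *The bounds $n$ and $n-1$ are attained at the initial basis. Let $\mathbf 1$ be the all-ones vector and $q=-\mathbf 1$. If $M$ is the identity matrix $I_n$, the only feasible complementary basis is $\{z_1,\dots,z_n\}$, and $n$ diagonal pivots are needed. If $M=nI_n-\mathbf 1\mathbf 1^T$, which is positive semidefinite, the certificates are given by the positive multiples $u$ of $\mathbf 1$. An inconsistent basis then contains only one $w_i$, so $\delta=n-1$.*

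**Remark 3.6** *Column sufficiency cannot be replaced by row sufficiency in Theorem 2.2. For $n\ge5$, consider*

$$w_1=z_2,\qquad w_2=1-z_1,\qquad w_i=-1+z_1+z_i\quad(3\le i\le n).$$

*For $i\ge3$ we have $u_i(M^Tu)_i=u_i^2$. When these terms vanish, the first two products are $-u_1u_2$ and $u_1u_2$. So $M$ is row sufficient. The basis $\{z_1,z_2,w_3,\dots,w_n\}$ is feasible and is at distance two from the initial basis. However, admissible pivots can only flip $w_3,\dots,w_n$ one at a time, and all $n-2$ flips are needed.*

**Remark 3.7** *Nonnegativity of all principal minors is not enough even for reachability. The problem $w_1=-1+z_2$, $w_2=-1+z_3$, $w_3=-1+z_1$ has this property, and $\{z_1,z_2,z_3\}$ is a feasible basis. Its initial basis is not terminal and has no admissible pivot.*

## 4 The LP problem

An *oriented matroid program* is an oriented matroid on $T\cup\{f,g\}$, where $|T|=m+n$, the element $f$ represents the objective, and $g$ represents the right-hand side. Let $\mathcal X$ be its set of vectors and $\mathcal Y$ its set of covectors.

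A *basis of the program* is an $m$-set $K\subseteq T$ such that $K+f$ is a basis of the oriented matroid. We assume that one exists. Put $N=T\setminus K$, and denote the dictionary entries by $p_{ij}$, for $i\in K+f$ and $j\in N+g$. The LP $\max\{c^Tx:Ax\le b,\ x\ge0\}$ is the case in which one dictionary is the sign pattern of

$$\begin{pmatrix}0&c^T\\ b&-A\end{pmatrix}.$$

As in [8], the basis $K$ is

- *optimal* if $p_{ig}\ge0$ for all $i\in K$ and $p_{fj}\le0$ for all $j\in N$;
- *primal inconsistent* if some $i\in K$ has $p_{ig}<0$ and $p_{ij}\le0$ for all $j\in N$;
- *dual inconsistent* if some $j\in N$ has $p_{fj}>0$ and $p_{ij}\ge0$ for all $i\in K$.

These are the *terminal* bases. The pivot from $K$ to $K-i+j$ is *admissible* if (I) $p_{ig}<0<p_{ij}$, or (II) $p_{ij}<0<p_{fj}$.

**Problem 4.1** *Determine the least number of admissible pivots from a given basis of an oriented matroid program to a terminal basis.*

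We use the usual primal-dual complementarity formulation; see Todd [13] for this approach in oriented matroids. Let $\bar T$ be a disjoint copy of $T$, let $E=T\cup\bar T$, and put

$$\mathcal V=\{(x_T,\ y_T,\ \tau):x\in\mathcal X,\ y\in\mathcal Y,\ x_g=y_f=\tau\}.$$

The three blocks are indexed by $T$, $\bar T$ and $g$.

**Observations.**

1. *$\mathcal V$ is the set of vectors of an oriented matroid.*

   **Proof.** Only (F2) needs an argument. Take two members arising from $(x,y)$ and $(x',y')$, with last entries $\tau$ and $\tau'$. To eliminate $g$, eliminate $g$ between $x$ and $x'$, and $f$ between $y$ and $y'$.

   To eliminate $e\in T$, first eliminate it between $x$ and $x'$, obtaining $x''$. If $\tau$ and $\tau'$ are not opposite nonzero signs, pair $x''$ with $y\circ y'$. Otherwise consider $y\circ y'$, $y'\circ y$, and a covector obtained by eliminating $f$ between $y$ and $y'$. These take all three signs at $f$, and each agrees with $y\circ y'$ wherever $y$ and $y'$ are not opposite. Pair $x''$ with the one whose sign at $f$ is $x''_g$. The case $e\in\bar T$ is symmetric. ∎

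2. *The complementarity problem defined by $\mathcal V$ is sufficient.*

   **Proof.** The sets $\mathcal X_0=\{x_T:x\in\mathcal X,\ x_g=0\}$ and $\mathcal Y_0=\{y_T:y\in\mathcal Y,\ y_f=0\}$ are the vectors and covectors of the minor of the program obtained by deleting $g$ and contracting $f$. Deleting $g$ from $\mathcal V$ gives the direct sum of this minor and its dual. This direct sum has vector set $\mathcal X_0\times\mathcal Y_0$ and covector set $\mathcal Y_0\times\mathcal X_0$. By (F3), the pair products of any member of either set are all zero or include both signs. ∎

3. *The complementary bases of $\mathcal V$ are the sets $K\cup\bar N$, where $K$ is a basis of the program. Terminal bases correspond to terminal bases. Admissible pivots of $\mathcal V$ are exactly the exchange pivots that correspond to admissible pivots of the program.*

   **Proof.** The transversal $K\cup\bar N$ is a basis of the direct sum above exactly when $K$ is a basis of the minor, that is, a basis of the program.

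   Pairing column $g$ with row $f$ of the program gives a member of $\mathcal V$ with $\tau=+$ and support in $(K\cup\bar N)+g$. So $K\cup\bar N$ spans $g$, and this member is its basic solution. The other columns of the dictionary are obtained by pairing a column $j\in N$, or a row $i\in K$, of the program with zero. Hence, for $i\in K$ and $j\in N$,
   $$d_{ig}=p_{ig},\qquad d_{\bar jg}=-p_{fj},\qquad d_{ij}=p_{ij},\qquad d_{\bar j\,\bar i}=-p_{ij},$$
   and all other entries vanish.

   The correspondence of terminal bases can be read from these formulas. There are no diagonal pivots. An exchange pivot led by $i$ with partner $\bar j$ is a pivot of type (I), and one led by $\bar j$ with partner $i$ is a pivot of type (II). ∎

**Theorem 4.2** *For every oriented matroid program and every basis $K$, the least number of admissible pivots from $K$ to a terminal basis is*

$$\min\{|K^*\setminus K|:K^*\text{ is a terminal basis}\}.$$

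*This number is at most $\min\{m,n\}$. If the program has an optimal basis, then all its terminal bases are optimal.*

**Proof.** Apply Theorem 3.3 to $\mathcal V$. Each pivot of the program has length two in $\mathcal V$, and the distance between the complementary bases corresponding to $K$ and $K^*$ is $2|K^*\setminus K|$. This gives the equality. The bound follows from $|K^*|=m$ and $|T\setminus K|=n$. The last assertion holds because $\mathcal V$ cannot have both a solution and a certificate. ∎

**Remark 4.3** *The comparison of objective values in [8] is replaced here by Observation 1 of Section 2.1, which uses only signs. This is why the argument works in non-realizable oriented matroids.*

## 5 Summary

In a sufficient LCP, admissible pivots reach a nearest terminal basis without flipping any pair twice. This gives the sharp bound $n$ asked for in [8], determines the shortest length for each instance, and includes infeasible problems and oriented matroids. For linear and oriented matroid programs, the least number of admissible pivots to a terminal basis equals the least number of arbitrary pivots.

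Our algorithms are guided by a known solution or certificate, so they do not by themselves solve an LCP. For LP, such a guide can be supplied by the strongly polynomial algorithms announced recently (see [11] and its references). None of our proofs depends on those algorithms.

For solvable problems, the exact formula holds under column sufficiency but can fail under row sufficiency. The example in Remark 3.6 still has an admissible sequence of length below $n$, which leaves the following question.

**Open Problem 5.1** *Let $M$ be row sufficient and let the LCP have a solution. Is there always an admissible sequence of length at most $n$ from any complementary basis to a feasible complementary basis?*
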